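\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{The Exact Min-Max Regret of Tracking\\ in Prediction with Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the min-max dynamic regret of prediction with expert advice, including its constant, for every number of experts. With $M$ experts, losses in $[-1,1]$, $T$ rounds and a competitor of path length $P$, where $1\ll P\ll T$, it equals $(1+o(1))\sqrt{2K_MPT}$. Here $K_M$ is the least Lipschitz constant of a strongly convex function on the simplex. The same formula holds for every metric on the experts and every symmetric loss set, and it extends to online convex optimization. Thus, one regularizer with one fixed learning rate is exactly optimal for tracking. We prove that $K_2=2$, $K_3=8/3$ and $K_M=\log M+\log\log\log M+O(1)$. No coordinate-wise regularizer attains the triple logarithm, and we construct an explicit regularizer that does. Finally, the exact constant is achieved by an algorithm that knows neither the horizon, the path length nor the loss ranges.
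\end{abstract}

\section{Introduction}
This paper is about tracking in prediction with expert advice. A learner weights $M$ experts in each of $T$ rounds and is compared with a competitor whose own weights change in time. The change is measured by the path length $P$, which is the number of switches when the competitor follows one expert at a time. The basic question is how much regret is unavoidable, and which algorithm pays no more than that. In this introduction, losses lie in $[-1,1]$. Logarithms are natural.

Fixed Share and its relatives \cite{hw,cgls} guarantee a regret of about $\sqrt{2PT(\log M+\log(eT/P))}$. Gokcesu and Kozat \cite{gk}, whose work is our starting point, removed the horizon from the logarithm by shrinking the simplex toward its center. Their final algorithm uses no prior knowledge and has regret at most $75.17\sqrt{\lfloor 1+P\rfloor T\log M}$, which is of the optimal order. Pasteris et al.\ \cite{reset} later obtained the optimal order on all segmentations simultaneously. The lower bounds in these works cut the horizon into blocks and play a static game in each. They ignore the competitor's freedom to choose \emph{when} to switch, so they cannot identify the min-max value. For two experts, blocks give at best about $\sqrt{2PT/\pi}$, whereas the true value turns out to be $2\sqrt{PT}$.

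For static regret, exact constants have been studied since Cover \cite{cover}. They are governed by a nonlinear partial differential equation \cite{dk}, with explicit solutions for a few experts \cite{gps,bez}. Continuum limits have also been studied when the learner, rather than the competitor, pays for switching \cite{cont}. In general geometries, regularization is optimal for static regret up to logarithmic factors \cite{sst}, and for symmetric sets up to a constant factor \cite{gsj}. We show that for tracking it loses nothing at all. To our knowledge, neither this fact nor the resulting constants were known for general $M$.

Several of our ingredients have earlier sources. Lipschitz regularizers are a standard sufficient condition for dynamic regret bounds \cite{zink,jrss}. Our update is a regularized work function algorithm, as in the literature on metrical task systems \cite{bb,abbs}, where the shifted entropy also appears \cite{bcns}. Extracting a convex function from a martingale inequality goes back to Pisier \cite{pisier} and is used in online learning in \cite{sst,frs}. Aggregation over learning rates is standard \cite{ader,gk}. What is new is a converse with no loss in the constant, and the evaluation of that constant.

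\subsection{Contributions}
\begin{itemize}
\item We give an exact asymptotic formula for the min-max dynamic regret, for every finite set of experts, metric and symmetric loss set, and for compact convex decision sets (Corollaries \ref{c:exact} and \ref{c:convex}).
\item We solve the two-expert and three-expert problems in closed form (Theorem \ref{t:small}).
\item We prove $K_M=\log M+\log\log\log M+O(1)$, with an explicit regularizer and a matching lower bound (Theorems \ref{t:up} and \ref{t:low}). Coordinate-wise regularizers stop at $\log M+\log\log M$ (Lemma \ref{l:sep}).
\item We attain the exact constant with no prior knowledge, in the scale-free and translation-free form of \cite{gk} (Theorem \ref{t:univ}).
\end{itemize}

\subsection{Outline}
Section \ref{s:prob} defines the problem and the constant. Section \ref{s:lower} gives the lower bound and Section \ref{s:alg} the matching algorithm. Section \ref{s:const} evaluates the constant. Section \ref{s:univ} removes the tuning, and Section \ref{s:concl} concludes. The proofs are collected in the appendices.

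\section{Problem Description}\label{s:prob}
Let $\Delta$ be the set of distributions on $M\ge2$ experts, and let $u$ be the uniform one. At time $t$, the learner chooses $p_t\in\Delta$ and then observes $l_t\in\mathbb{R}^M$. Its regret against competitors $p_1^*,\dots,p_T^*\in\Delta$ is
\[
R_T=\sum_{t=1}^T l_t^\top(p_t-p_t^*).
\]
As in \cite{gk}, the competitor is a probability vector in every round. We do not consider the wider class of non-negative competitors in \cite{cgls}.

A \emph{geometry} consists of a metric $d$ on the experts, with diameter $D$, and a compact convex loss set $\G=-\G\subset\mathbb{R}^M$ containing a non-constant vector. We extend $d$ to $\Delta$ as the transport distance: $d(p,q)$ is the least value of $\E\,d(i,j)$ over couplings of $p$ and $q$. Set
\[
\|h\|=\max_{g\in\G}g^\top h,\qquad P_T=\sum_{t=1}^{T-1}d(p_t^*,p_{t+1}^*).
\]
The min-max regret $V(T,P)$ is the infimum, over algorithms, of the supremum of $R_T$ over losses in $\G$ and competitors with $P_T\le P$. Restricting the competitors to one-hot vectors defines $V^\circ(T,P)\le V(T,P)$. A randomized learner facing a fixed loss sequence is covered by taking $p_t$ to be its mean.

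\subsection{Base Example}
The classical problem has $d(i,j)=1$ for $i\ne j$ and $\G=[-1,1]^M$. Then $d(p,q)=\frac12\|p-q\|_1$ and $\|h\|=\|h\|_1$. For unrestricted losses, we measure their size as in \cite{gk}, by
\begin{equation}\label{e:range}
U_t=\min_{\mu\in\mathbb{R}}\max_i|l_{t,i}-\mu|,\qquad L_T=\Big(\sum_{t=1}^TU_t^2\Big)^{1/2}.
\end{equation}

\subsection{Some Definitions}
\begin{definition}[Regularizer and Cost]
A \emph{regularizer} is a Lipschitz function $\Psi:\Delta\to\mathbb{R}$ that is $1$-strongly convex, i.e.,
\[
\tfrac12\Psi(p)+\tfrac12\Psi(q)-\Psi\big(\tfrac{p+q}2\big)\ge\tfrac18\|p-q\|^2\quad\text{for all }p,q\in\Delta.
\]
Its \emph{cost} is the least $K$ with $|\Psi(p)-\Psi(q)|\le K\,d(p,q)$ for all $p,q$.
\end{definition}

\begin{definition}[Tracking Constant]
The \emph{tracking constant} $K^*$ of a geometry is the least cost of a regularizer. In the base example, it is denoted by $K_M$.
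\end{definition}

Large multiples of $\|p\|_2^2$ are regularizers, and the least cost is attained by the Arzel\`a--Ascoli theorem. Along a segment, $s\mapsto\Psi(p+s(q-p))-\frac{s^2}{2}\|q-p\|^2$ is convex. Comparing the slopes at the two ends gives
\begin{equation}\label{e:segment}
\|p-q\|^2\le 2K^*d(p,q),
\end{equation}
so $K^*>0$. In the base example, a smooth $\Psi$ has cost $\max_{p,i,j}(\partial_i\Psi(p)-\partial_j\Psi(p))$.

\begin{definition}[Truncation]
For $x\in\mathbb{R}^M$ and $\lambda>0$, let $(\Pi_\lambda x)_i=\max_j\,(x_j-\lambda d(i,j))$.
\end{definition}

We have $\Pi_\lambda x\ge x$. The entries of $\Pi_\lambda x$ are $\lambda$-Lipschitz for $d$, so
\begin{equation}\label{e:lip}
|(\Pi_\lambda x)^\top(p-q)|\le\lambda\, d(p,q).
\end{equation}
In the base example, $\Pi_\lambda$ raises every entry to at least $\max_jx_j-\lambda$.

\section{Adversarial Lower Bounds}\label{s:lower}
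We first let the competitor pay a price $\lambda$ per unit of movement. Call an adversary \emph{fair} if $l_t=-\epsilon_tg_t$, where the $\epsilon_t$ are independent uniform signs and $g_t\in\G$ depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. Every learner has expected loss zero against it. For $x\in\mathbb{R}^M$ and $n\ge0$, define
\begin{equation}\label{e:F}
F_n^\lambda(x)=\sup_{\text{fair}}\ \E\max_{i_0,\dots,i_n}\Big[x_{i_0}-\sum_{t=1}^n\big(l_{t,i_t}+\lambda d(i_{t-1},i_t)\big)\Big].
\end{equation}
If no fair adversary gives the competitor a large profit, then these functions yield a cheap regularizer.

\begin{lemma}[From the Game to a Regularizer]\label{l:game}
Let $\beta>0$. If there are pairs $(T,\lambda)$ with $\lambda$ arbitrarily large and $F_T^\lambda(0)\le\beta T/(2\lambda)$, then $K^*\le\beta$.
\end{lemma}

The price can then be exchanged for a budget, again without loss.

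\begin{theorem}[Dynamic Regret Lower Bound]\label{t:lower}
In every geometry, as $P\to\infty$ and $T/P\to\infty$,
\[
V^\circ(T,P)\ge(1-o(1))\sqrt{2K^*PT}.
\]
\end{theorem}

\section{Regularized Weighting with Truncation}\label{s:alg}
Fix a regularizer $\Psi$ of cost at most $K$ and a learning rate $\eta>0$. The algorithm keeps one score per expert. It starts from $x_1=0$ and uses
\begin{equation}\label{e:alg}
p_t\in\arg\max_{p\in\Delta}\{x_t^\top p-\Psi(p)\},\qquad x_{t+1}=\Pi_K(x_t-\eta l_t).
\end{equation}
Its potential is $\Phi(x)=\max_{p\in\Delta}\{x^\top p-\Psi(p)\}$.

\begin{lemma}[Truncation is Free]\label{l:free}
For all $x$, we have $\Phi(\Pi_Kx)=\Phi(x)$.
\end{lemma}

\begin{theorem}[Regret for Truncation]\label{t:alg}
Suppose that each $l_t$ is the sum of a constant vector and an element of $U_t\G$, where $U_t\ge0$. Then, against every competitor, \eqref{e:alg} satisfies
\[
R_T\le\frac{K(D+P_T)}{\eta}+\frac\eta2\sum_{t=1}^TU_t^2 .
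\]
\end{theorem}

Taking $K=K^*$, optimizing $\eta$ and applying Theorem \ref{t:lower} gives the main formula.

\begin{corollary}[Exact Min-Max Regret]\label{c:exact}
In every geometry, $V(T,P)\le\sqrt{2K^*(D+P)T}$ for all $T$ and $P$. As $P\to\infty$ and $T/P\to\infty$, both $V(T,P)$ and $V^\circ(T,P)$ equal
\[
(1+o(1))\sqrt{2K^*PT}.
\]
\end{corollary}

Now let the learner and the competitor choose points of a compact convex set $\mathcal X\subset\mathbb{R}^n$, with path length measured in any norm. Let the losses be $x\mapsto g^\top x$, where $g$ ranges over a compact convex symmetric set, and suppose they are not all constant on $\mathcal X$. Convex losses with subgradients in this set reduce to this case by linearization. Treating the points of a finite set $Y\subset\mathcal X$ as experts gives a tracking constant $K^*(Y)$, taken to be zero if all losses are constant on $Y$.

\begin{corollary}[Convex Decision Sets]\label{c:convex}
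The number $K^*(\mathcal X)=\sup_YK^*(Y)$ is finite. As $P\to\infty$ and $T/P\to\infty$, the min-max dynamic regret on $\mathcal X$ is $(1+o(1))\sqrt{2K^*(\mathcal X)PT}$.
\end{corollary}

\section{The Tracking Constant}\label{s:const}
From here on we work in the base example. The letter $C$ denotes absolute constants, which may change from line to line.

\subsection{Few Experts}
\begin{theorem}[Two and Three Experts]\label{t:small}
For all $M$, we have $K_M\ge4(1-1/M)$. Equality holds for $M=2$ with $\Psi(p)=\|p\|_2^2$, and for $M=3$ with $\Psi(p)=\frac43\|p\|_2^2$. The corresponding min-max regrets are asymptotic to $2\sqrt{PT}$ and $4\sqrt{PT/3}$.
\end{theorem}

\subsection{Coordinate-wise Regularizers}
The shrinking map of \cite{gk} corresponds to the function
\begin{equation}\label{e:shrink}
\Psi(p)=\frac1{(1-\alpha)^2}\sum_iq_i\log q_i,\qquad q=(1-\alpha)p+\alpha u .
\end{equation}
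It is a regularizer because $\sum_ih_i^2/q_i\ge\|h\|_1^2$, and its cost is $\frac1{1-\alpha}\log(1+\frac{1-\alpha}{\alpha}M)$. With $\alpha=1/2$, we get $K_M\le2\log(M+1)$. With $\alpha=1/\log M$, the cost is $\log M+\log\log M+O(1)$. This is the best possible for regularizers of this kind.

\begin{lemma}[Coordinate-wise Barrier]\label{l:sep}
For large $M$, every regularizer $\Psi(p)=\sum_if(p_i)$ with $f\in C^2[0,1]$ and $f''>0$ has cost at least $\log M+\log\log M-C$.
\end{lemma}

\subsection{Many Experts}
The regularizer \eqref{e:shrink} places a fixed floor under the weights. However, its slope at $p$ depends only on the ratio between the largest weight and the floor. We therefore let the floor follow the largest weight, using the Euclidean norm as a smooth substitute for it. Set
\[
\Lambda=\log M,\qquad\gamma=\frac1{\log\Lambda},\qquad m(p)=\sqrt{\|p\|_2^2+\Lambda^{-2}},
\]
\begin{equation}\label{e:psi}
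\Psi_0(p)=\sum_{i=1}^M\int_0^{p_i}\log\Big(s+\frac{\gamma\, m(p)}M\Big)ds+6\gamma\, m(p)\log\big(\Lambda\, m(p)\big).
\end{equation}
The ratio is now at most $M/\gamma$. The second term restores the curvature lost by moving the floor. It acts over the range from $1/\Lambda$ to $1$, so it adds $O(\gamma\log\Lambda)$ to the cost. This explains the choice of $\gamma$, and $\log(1/\gamma)$ is the triple logarithm.

\begin{theorem}[Moving Floor]\label{t:up}
If $\gamma\in(0,1/4]$, then $(1-2\gamma/\Lambda)^{-1}\Psi_0$ is a regularizer of cost at most $\log M+\log\log\log M+C$.
\end{theorem}

\begin{theorem}[Matching Lower Bound]\label{t:low}
For large $M$, we have $K_M\ge\log M+\log\log\log M-C$.
\end{theorem}

\begin{corollary}[Many Experts]\label{c:many}
As $M\to\infty$,
\[
K_M=\log M+\log\log\log M+O(1).
\]
Moreover, $V(T,P)=(1+o(1))\sqrt{2K_MPT}$ along every sequence of triples $(M,T,P)$ with $P\to\infty$ and $T/(P\log M)\to\infty$.
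\end{corollary}

\begin{remark}
Fixed Share pays $\log M$ per switch for the identity of the new expert and $\log(eT/P)$ for the time of the switch. Corollary \ref{c:many} says that the true price of the time is $\log\log\log M+O(1)$. In this statement, the limit in $T$ and $P$ is taken before the limit in $M$.
\end{remark}

\section{Universal Competition}\label{s:univ}
We now allow arbitrary real losses and use the notation \eqref{e:range}. Fix a regularizer of cost $K$. The universal algorithm is as follows.
\begin{enumerate}
\item Play $u$ up to and including the first round with $U_t>0$. Then proceed in epochs.
\item An epoch that starts after round $t_0$ has budget $B=L_{t_0}^2$. It ends with the first round $t$ for which $L_t^2>2B$.
\item For $j\ge0$, let $r_j=e^{\sqrt j}$. In each epoch, copy $j$ plays $u$ for $\lfloor r_j\rfloor$ rounds and then runs \eqref{e:alg} afresh with rate $\eta_j=r_j\sqrt{K/B}$.
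\item In each epoch, mix the copies by exponential weighting with rate $B^{-1/2}$ and prior $1/((j+1)(j+2))$.
\end{enumerate}
Copies that are still waiting have identical losses and can be stored as one. Hence, round $t$ involves $O(1+\log^2t)$ copies.

\begin{theorem}[Universal Regret]\label{t:univ}
For every $T$, every loss sequence and every competitor, this algorithm satisfies
\[
R_T\le\Big(1+\frac{C}{\log(2+P_T)}\Big)\sqrt{2K(1+P_T)}\;L_T .
\]
\end{theorem}

\begin{remark}
For losses in $[-1,1]$, we have $L_T\le\sqrt T$. With $K=K_M$, a single algorithm therefore matches Corollary \ref{c:exact} for all large path lengths at once.
\end{remark}

\section{Conclusion}\label{s:concl}
The min-max regret of tracking is determined exactly by one extremal problem for convex functions. In the classical setting, we solved that problem for two and three experts, and up to a bounded additive error for many experts. We have not found a closed form for $M\ge4$; for example, our bounds give $3\le K_4\le2\log5<3.22$. We also do not claim that an exactly optimal regularizer can be computed in time polynomial in $M$. Whether $K_M-\log M-\log\log\log M$ converges remains open.

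\appendices

\section{Proofs of Section \ref{s:lower}}
\subsection{Proof of Lemma \ref{l:game}}
\begin{proof}
Fix one of the pairs, write $F_n=F_n^\lambda$, and let $\rho=\beta/(2\lambda)$. Definition \eqref{e:F} gives three properties.
\begin{itemize}
\item $F_0(x)=\max_ix_i\le F_n(x)\le\max_ix_i+F_n(0)$. The lower bound uses a constant path.
\item $F_n(\Pi_\lambda x)=F_n(x)$, by the triangle inequality.
\item $\frac12F_n(x+g)+\frac12F_n(x-g)\le F_{n+1}(x)$ for $g\in\G$. Indeed, the adversary may start with $g_1=g$, and the path may start with $i_1=i_0$.
\end{itemize}
Let $\bar F=\frac1T\sum_{n=0}^{T-1}F_n$. Averaging the third property and using the first,
\[
\tfrac12\bar F(x+g)+\tfrac12\bar F(x-g)\le\bar F(x)+\frac{F_T(x)-F_0(x)}T\le\bar F(x)+\rho .
\]
Thus $k\mapsto\bar F(x+kg)-\rho k^2$ is a concave sequence, and for every integer $k$,
\begin{equation}\label{e:kstep}
\tfrac12\bar F(x+kg)+\tfrac12\bar F(x-kg)\le\bar F(x)+\rho k^2 .
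\end{equation}

Define $\psi(p)=\sup_x\{x^\top p-\bar F(x)\}$ on $\Delta$. It is finite by the first property. By the second, the supremum can be restricted to vectors of the form $\Pi_\lambda x$. Hence, $\psi$ is $\lambda$-Lipschitz by \eqref{e:lip}.

Given $p$ and $q$, let $s=\|p-q\|$ and choose $g\in\G$ with $g^\top(p-q)=s$. Test $\psi(p)$ at $x+kg$ and $\psi(q)$ at $x-kg$, apply \eqref{e:kstep}, and take the supremum over $x$. With $k$ the integer nearest to $s/(4\rho)$, this gives
\[
\tfrac12\psi(p)+\tfrac12\psi(q)-\psi\big(\tfrac{p+q}2\big)\ge\frac{ks}2-\rho k^2\ge\frac{s^2}{16\rho}-\frac\rho4 .
\]
So $2\rho(\psi-\psi(u))$ is $\beta$-Lipschitz and satisfies the strong convexity inequality up to an error $\rho^2/2$. Let $\lambda\to\infty$, so that $\rho\to0$. By Arzel\`a--Ascoli, a subsequence converges uniformly to a regularizer of cost at most $\beta$.
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}
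\begin{proof}
We use Theorem \ref{t:alg}, whose proof is independent of this one. Write $K=K^*$. Suppose that, for some $\varepsilon\in(0,1)$ and along a sequence with $P\to\infty$ and $T/P\to\infty$, a learner $A_0$ has regret at most $(1-\varepsilon)\sqrt{2KPT}$ against all one-hot paths of length at most $P$. Set
\[
y_\pm=1\pm\frac\varepsilon2,\qquad P_0=\frac P{y_+},\qquad\lambda=\sqrt{\frac{KT}{2P_0}},\qquad a=\lambda P_0=\frac{KT}{2\lambda}.
\]
Then $\lambda\to\infty$, $\lambda=o(a)$ and $\sqrt T=o(a)$. Let $A_\pm$ be \eqref{e:alg} with an optimal regularizer and $\eta=K\sqrt{y_\pm}/\lambda$.

Consider any one-hot path. Write its length as $yP_0$, so that it pays $ay$ for its movement. If $y_-\le y\le y_+$, the regret of $A_0$ minus this payment is at most
\[
a\big(2(1-\varepsilon)\sqrt{y_+}-y_-\big)\le(1-\varepsilon)a .
\]
If $y>y_+$ we use $A_+$, and if $y<y_-$ we use $A_-$. By Theorem \ref{t:alg}, the regret minus the payment is at most
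\[
a\Big(\big(y_\pm^{-1/2}-1\big)y+y_\pm^{1/2}\Big)+O(\lambda)\le a\Big(1-\big(\sqrt{y_\pm}-1\big)^2\Big)+O(\lambda).
\]

Let $S_0,S_+,S_-$ be the cumulative losses of the three learners. We have shown that, for some $c=c(\varepsilon)>0$ and every loss sequence, the maximum in \eqref{e:F} with $x=0$ and $n=T$ is at most
\[
(1-c)a+O(\lambda)+|S_0|+|S_+|+|S_-| .
\]
Against a fair adversary, each cumulative loss is a martingale with bounded increments, so its expected absolute value is $O(\sqrt T)$. Therefore $F_T^\lambda(0)\le(1-c/2)KT/(2\lambda)$ far enough along the sequence. Lemma \ref{l:game} gives $K\le(1-c/2)K$, a contradiction.
\end{proof}

\section{Proofs of Section \ref{s:alg}}
\subsection{Proof of Lemma \ref{l:free}}
\begin{proof}
Since $\Pi_Kx\ge x$, we have $\Phi(\Pi_Kx)\ge\Phi(x)$. For the converse, let $j(i)$ attain the maximum in $(\Pi_Kx)_i$. Given $p$, obtain $q$ by moving the mass of each $i$ to $j(i)$. Then
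\[
(\Pi_Kx)^\top p-\Psi(p)\le x^\top q-Kd(p,q)-\Psi(p)\le x^\top q-\Psi(q)\le\Phi(x).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t:alg}}
\begin{proof}
By strong convexity and the choice of $p_t$, every $q\in\Delta$ satisfies $x_t^\top q-\Psi(q)\le\Phi(x_t)-\frac12\|q-p_t\|^2$. Also, $|l_t^\top(q-p_t)|\le U_t\|q-p_t\|$. With Lemma \ref{l:free}, these give
\[
\Phi(x_{t+1})=\Phi(x_t-\eta l_t)\le\Phi(x_t)-\eta\, l_t^\top p_t+\tfrac12\eta^2U_t^2 .
\]
On the other hand, $x_{t+1}\ge x_t-\eta l_t$. By \eqref{e:lip}, replacing $p_t^*$ with $p_{t+1}^*$ lowers the inner product with $x_{t+1}$ by at most $Kd(p_t^*,p_{t+1}^*)$. Hence,
\[
\Phi(x_{T+1})\ge x_{T+1}^\top p_T^*-\Psi(p_T^*)\ge-\eta\sum_{t=1}^Tl_t^\top p_t^*-KP_T-\Psi(p_T^*).
\]
Sum the first display over $t$ and compare it with the second. The claim follows because $\Psi(p_T^*)+\Phi(0)=\Psi(p_T^*)-\min\Psi\le KD$.
\end{proof}

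\subsection{Proof of Corollary \ref{c:convex}}
\begin{proof}
Let $\bar p\in\mathcal X$ be the mean of a distribution $p$ on $Y$. For a large $c$ independent of $Y$, the function $c\|\bar p\|_2^2$ is a regularizer. Its cost is bounded independently of $Y$, because the distance between two means is at most the transport distance. So $K^*(\mathcal X)<\infty$.

For the upper bound, run \eqref{e:alg} on a $1/T$-net $Y$ and play $\bar p_t$. Rounding the competitor to $Y$ changes its path length and its total loss by $O(1)$.

For the lower bound, fix $Y$ and repeat the proof of Theorem \ref{t:lower}. The learner $A_0$ may now play anywhere in $\mathcal X$. Its loss against a fair adversary is still a martingale with bounded increments, so the proof is unchanged. Finally, take the supremum over $Y$.
\end{proof}

\section{Proofs of Section \ref{s:const}}
\subsection{Proof of Theorem \ref{t:small}}
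\begin{proof}
Average an optimal regularizer over all permutations of the experts. The result is still optimal and is minimized at $u$. On the segment from $u$ to a vertex, parametrized by $[0,1]$, its slope starts non-negative and grows by at least $4(1-1/M)^2$. The slope never exceeds $K_M(1-1/M)$. This proves the lower bound.

Now let $\sum_ih_i=0$. For $M=2$, we have $\|h\|_1^2=2\|h\|_2^2$. For $M=3$, we have $\|h\|_1=2\|h\|_\infty$ and $\|h\|_2^2\ge\frac32\|h\|_\infty^2$, so $\|h\|_1^2\le\frac83\|h\|_2^2$. The stated functions are therefore regularizers, and $c\|p\|_2^2$ has cost $2c$.
\end{proof}

\subsection{Proof of Lemma \ref{l:sep}}
\begin{proof}
Let $w=1/f''$. Suppose that $r$ and $s$ are even, $r+s<M$ and $rx+sy\le1$. Take $p\in\Delta$ with $r$ entries equal to $x$ and $s$ entries equal to $y$. On these entries let $h_i=\pm w(p_i)$, with balanced signs in each group, and let $h_i=0$ elsewhere. Then $\nabla^2\Psi(p)[h,h]=\|h\|_1$, so strong convexity gives
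\begin{equation}\label{e:sep}
r\,w(x)+s\,w(y)\le1 .
\end{equation}

Let $s$ be the largest even number not exceeding $M/3$. Let $\delta>0$ be the maximum of $s(w(y)-y)$ over $[0,1/M]$, attained at $y^*$. Then
\[
\int_0^{1/M}f''\ge\int_0^{1/M}\frac{dy}{y+\delta/s}\ge\log(1/\delta)-C .
\]
Put $v=1-sy^*\in[2/3,1]$. For $x\in[2/M,1/10]$, let $r$ be the largest even number not exceeding $v/x$. By \eqref{e:sep}, $0<rw(x)\le v-\delta$. Hence $\delta<1$ and
\[
f''(x)\ge\frac{v/x-2}{v-\delta}\ge(1+\delta)\Big(\frac1x-3\Big).
\]
The cost equals $\int_0^1f''$, so it is at least $(1+\delta)\log M+\log(1/\delta)-C$. Minimizing over $\delta$ gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{t:up}}
\begin{proof}
Write $m=m(p)$ and $a=\gamma m/M$. Note that $1/\Lambda\le m\le2$ and $p_i\le m$.

\emph{Curvature.} Fix $h$ with $\sum_ih_i=0$ and $\|h\|_1=1$. Dots denote derivatives in the direction $h$. We have $|\dot m|\le\|h\|_2$ and $\ddot m=(\|h\|_2^2-\dot m^2)/m\ge0$.

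The $i$-th integral in \eqref{e:psi} equals $(p_i+a)\log(p_i+a)-a\log a-p_i$. Its second derivative is
\[
\frac{(h_i+\dot a)^2}{p_i+a}-\frac{\dot a^2}a+\ddot a\log\Big(1+\frac{p_i}a\Big),
\]
and the last term is non-negative. The second derivative of $m\log(\Lambda m)$ is
\[
\frac{\dot m^2}m+(1+\log(\Lambda m))\,\ddot m\ge\frac{\|h\|_2^2}m .
\]
For any $s_i\in[0,1]$,
\[
\frac{(h_i+\dot a)^2}{p_i+a}\ge2s_i|h_i+\dot a|-s_i^2(p_i+a)\ge2s_i|h_i|-s_i^2p_i-2|\dot a|-a .
\]
The negative terms involving $a$ add up, in absolute value, to
\[
M\Big(a+2|\dot a|+\frac{\dot a^2}a\Big)=\frac{\gamma(m+|\dot m|)^2}m\le2\gamma m+\frac{2\gamma\|h\|_2^2}m .
\]
With $\kappa=4\gamma/m$, we obtain
\[
\ddot\Psi_0\ge\sum_i\big(2s_i|h_i|-s_i^2p_i+\kappa h_i^2\big)-2\gamma m .
\]
Choose $s_i=1/(1+\kappa p_i)$. Since $h_i^2\ge2s_ip_i|h_i|-s_i^2p_i^2$, the $i$-th summand is at least $2|h_i|-s_ip_i$. Since $\kappa p_i\le4\gamma\le1$, we have $s_i\le1-\kappa p_i/2$. Therefore,
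\[
\ddot\Psi_0\ge1+\frac{2\gamma\|p\|_2^2}m-2\gamma m=1-\frac{2\gamma}{\Lambda^2m}\ge1-\frac{2\gamma}\Lambda .
\]

\emph{Cost.} The partial derivatives are
\[
\partial_i\Psi_0=\log(p_i+a)+\frac{\gamma p_i}m\Big[\frac1M\sum_j\log\Big(1+\frac{p_j}a\Big)+6+6\log(\Lambda m)\Big].
\]
The first term lies between $\log a$ and $\log a+\log(1+M/\gamma)$. By Jensen's inequality, the bracket lies between $0$ and $\log(1+\Lambda/\gamma)+6+6\log(2\Lambda)\le C/\gamma$. So two partial derivatives differ by at most $\log(M/\gamma)+C$. Dividing by $1-2\gamma/\Lambda$ adds $O(\gamma)$ to this bound.
\end{proof}

\subsection{Proof of Theorem \ref{t:low}}
\begin{proof}
We test a regularizer on a random process of weights. The weights diffuse, which raises $\Psi$ about as fast as it lowers the entropy. Heavy experts then return their mass to light ones in $n$ installments. Each unit returned lowers $\Psi$ by at most its cost, and we will see that it restores $\log(Mn)-O(1)$ units of entropy.

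\emph{Step 0: Reduction.} Take an optimal regularizer $\Psi$ and replace it with $(1-\varepsilon)^{-2}\,\E\Psi((1-\varepsilon)p+\varepsilon\xi)$, where $\xi$ has a smooth density with compact support in the interior of $\Delta$. Thus we may assume that $\Psi$ is smooth up to the boundary and has cost $K\le K_M+1\le3\Lambda$. Set
\[
\tau=\lfloor\Lambda/2\rfloor,\quad\theta=\Lambda^{-1/10},\quad n=\lfloor\tfrac1{20}\log\Lambda\rfloor,\quad b=\Lambda^{1/4},\quad\zeta=\theta e^{-b},\quad\Gamma=\Lambda+\log n .
\]
Let $\mathcal Z=\{p\in\Delta:\max_ip_i\le\zeta\}$. For large $M$ we have $1/M\le\zeta/2$, so $\mathcal Z$ is non-empty. Let $H$ be the Shannon entropy. For a non-negative vector $w$ of total mass $W>0$ and a function $J$ on $\Delta$, write $\widetilde J(w)=WJ(w/W)$.

For each $p\in\mathcal Z$, we will construct a number $\varphi\ge0$ and a random vector $w'$ of total mass $W'>0$, with $\E W'=1$ and $w'/W'\in\mathcal Z$, such that
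\begin{align}
\E\widetilde\Psi(w')&\ge\Psi(p)+\tau/2-K\varphi-C,\label{e:A}\\
\E\widetilde H(w')&\ge H(p)-\tau/2+\Gamma\varphi-C.\label{e:B}
\end{align}
This suffices. Let $p$ maximize $J=\Gamma\Psi+KH$ on $\mathcal Z$. Then $\E\widetilde J(w')\le J(p)$, and the two inequalities give $(\Gamma-K)\tau/2\le C(\Gamma+K)$. Hence $K\ge\Gamma-C$, which is the theorem.

\emph{Step 1: The process.} Call the $M'=\lfloor M/2\rfloor$ lightest experts of $p$ \emph{receivers}, and the others \emph{donors}. Each receiver has $p_j\le1/M'$. Let $B_1,\dots,B_M$ be independent Brownian motions. Start from $w(0)=p$, and let $dw_i=w_i\,dB_i$ between integer times.

For a donor $i$, let $X_i(t)=p_ie^{B_i(t)-t/2}$, and let $\sigma_i\le\infty$ be the first time at which $X_i=\theta$. The donor is \emph{active} at the $n$ integer times in $[\sigma_i,\sigma_i+n)$. At each such time $t\le\tau$, it pays out $k_{t,i}=X_i(t)/n$. Otherwise $k_{t,i}=0$. After $r$ payments, its weight is $(1-r/n)X_i$. The total $k_t=\sum_ik_{t,i}$ is shared equally among the receivers. The total mass $W(t)$ stays positive and is unchanged by payments.

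After the payments at time $\tau$, we empty every coordinate with $w_i>\zeta W/2$ and share the collected mass $k_*$ equally among all $M$ experts. The result is $w'$, and $w'/W(\tau)\in\mathcal Z$. Set $\varphi=\E[k_*+\sum_{t=1}^\tau k_t]$.

\emph{Step 2: No weight becomes large.} For a donor, let
\[
Z_i(t)=w_i(t)+\sum_{s\le t}k_{s,i}=p_i+\int_0^tw_i\,dB_i .
\]
These variables are independent and non-negative. We have $w_i\le X_i$, and $w_i=0$ after time $\sigma_i+n$. By the It\^o isometry and the fact that $e^{-t}X_i(t)^2$ is a martingale,
\begin{equation}\label{e:second}
\E Z_i(t)^2=p_i^2+\E\int_0^tw_i^2\,ds\le\E X_i(t\wedge(\sigma_i+n))^2\le e^n\,\E X_i(t\wedge\sigma_i)^2\le e^n\theta p_i\le\Lambda^{-1/20}p_i .
\end{equation}
In particular, $\sum_{t=1}^\tau k_t\le\sum_iZ_i(\tau)$ has mean at most $1$ and second moment at most $2$.

With the convention $k_0=1$, a receiver $j$ satisfies
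\begin{equation}\label{e:rec}
M'w_j(t)\le\sum_{0\le s\le t}k_s\,e^{B_j(t)-B_j(s)-(t-s)/2},
\end{equation}
and $B_j$ is independent of all the $k_s$. Minkowski's inequality, applied conditionally on the donors, gives
\begin{equation}\label{e:recsecond}
\E\sum_{\text{receivers}}w_j(t)^2\le Ce^\tau/M'\le CM^{-1/2}\qquad(t\le\tau).
\end{equation}
Thus $W$ is a martingale, and $\E W(t)=1$.

Now $W(t)-1$ is the sum of $\sum_i(Z_i(t)-p_i)$ and the receivers' stochastic integrals. Chernoff's method, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and \eqref{e:second} give
\[
\Prob\Big(\sum_i(Z_i(t)-p_i)\le-\tfrac14\Big)\le\exp(-\Lambda^{1/20}/32).
\]
The receivers' part has variance at most $C\tau M^{-1/2}$. So, for large $M$,
\begin{equation}\label{e:mass}
\Prob(W(t)<1/2)\le1/\Lambda\qquad(t\le\tau).
\end{equation}
The ratio $\|w\|_2^2/W$ is at most $2\|w\|_2^2$ when $W\ge1/2$, and at most $1/2$ otherwise. Combining \eqref{e:second}, \eqref{e:recsecond} and \eqref{e:mass},
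\begin{equation}\label{e:waste}
\E\int_0^\tau\frac{\|w\|_2^2}W\,dt\le C .
\end{equation}

\emph{Step 3: Donors become active at different times.} For a donor with $p_i>0$, let $Q_i$ be the measure with density $X_i(\tau)/p_i$. Under $Q_i$, the process $\log X_i$ on $[0,\tau]$ is a Brownian motion with drift $1/2$. It starts at a distance $\beta\ge b$ below $\log\theta$. By the first-passage formula, the density of $\sigma_i$ at $s\le\tau$ is
\[
\frac\beta{\sqrt{2\pi s^3}}\exp\Big(-\frac{(\beta-s/2)^2}{2s}\Big)\le\frac C{\sqrt{\max\{s,b\}}} .
\]
For $s\ge b$, this bound follows from $\beta\le s/2+|\beta-s/2|$. For $s\le b$, the left side is at most $\beta s^{-3/2}e^{-\beta^2/(8s)}\le C/\beta^2$.

For an interval $I\subset[0,\tau]$, optional stopping gives $\theta\,\Prob(\sigma_i\in I)=p_iQ_i(\sigma_i\in I)$. Hence, the number $N_t$ of active donors satisfies
\begin{equation}\label{e:active}
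\E N_t\le\frac{Cn}{\theta\sqrt b}\le C .
\end{equation}

A donor with $w_i(\tau)>\zeta/4$ has either $\zeta/4<X_i(\tau)<\theta$ or $\tau-n<\sigma_i\le\tau$. Under $Q_i$, these events have total probability at most $C(b+n)/\sqrt\tau\le C/b$. Since $w_i\le X_i$, the expected mass of such donors is at most $C/b$. By \eqref{e:recsecond}, the expected mass of receivers above $\zeta/4$ is at most $CM^{-1/2}/\zeta\le C/b$. Together with \eqref{e:mass}, this shows that
\begin{equation}\label{e:dump}
\E k_*\le C/b .
\end{equation}

\emph{Step 4: Proof of \eqref{e:A}.} Moving a mass $k$ between coordinates lowers $\widetilde\Psi$ by at most $Kk$. Between integer times, let $q=w/W$. Let $g$ be a vector of independent uniform signs, and put $c=q^\top g$ and $h_i=q_i(g_i-c)$. Then $\|h\|_1=1-c^2$ and $\E_gc^2=\|q\|_2^2$. By It\^o's formula, the drift of $\widetilde\Psi(w)$ is
\[
\frac12\sum_iw_i^2\,\partial_{ii}\widetilde\Psi(w)=\frac W2\,\E_g\nabla^2\Psi(q)[h,h]\ge\frac W2\,\E_g(1-c^2)^2\ge\frac W2-\frac{\|w\|_2^2}W .
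\]
The gradient of $\widetilde\Psi$ is bounded, so the stochastic integral has mean zero. Now \eqref{e:waste} gives \eqref{e:A}.

\emph{Step 5: Proof of \eqref{e:B}.} Let $S(w)=-\sum_iw_i\log w_i$. Each unit of time of diffusion lowers $\E S$ by exactly $1/2$, because $\E[\xi\log\xi]=1/2$ for $\xi=e^{B_i(1)-1/2}$.

Consider the payments at a time $t$ with $k_t>0$. An active donor with $r_{t,i}$ earlier payments has weight $(n-r_{t,i})k_{t,i}$. Its payment therefore changes $S$ by at least $k_{t,i}\log((n-r_{t,i})k_{t,i})$. By concavity, a receiver changes $S$ by at least $-\frac{k_t}{M'}\big(1+\log(w_j(t-)+k_t/M')\big)$. Using $\log(1+x)\le\sqrt x$, the total change is at least
\[
k_t\big(\log(M'n)-1\big)-\underbrace{\sum_ik_{t,i}\log\frac n{n-r_{t,i}}}_{\mathrm{I}_t}-\underbrace{\sum_ik_{t,i}\log\frac{k_t}{k_{t,i}}}_{\mathrm{II}_t}-\underbrace{\frac{\sqrt{k_t}}{M'}\sum_j\sqrt{M'w_j(t-)}}_{\mathrm{III}_t},
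\]
where $i$ ranges over active donors and $j$ over receivers. We bound the three error terms in turn.
\begin{itemize}
\item By optional stopping, each of the $n$ payments of donor $i$ has mean at most $p_i/n$. So $\E\sum_t\mathrm{I}_t\le\frac1n\log(n^n/n!)\le1$.
\item We have $\mathrm{II}_t\le k_t\log N_t\le\sum_{i\ne i'}k_{t,i}\mathbf 1\{i'\text{ is active at }t\}$. Donors are independent, so $\E\,\mathrm{II}_t\le\E k_t\,\E N_t$. By \eqref{e:active}, $\E\sum_t\mathrm{II}_t\le C$.
\item Apply \eqref{e:rec} just before time $t$. The square root is subadditive and $\E\sqrt{e^{B_j(s)-s/2}}=e^{-s/8}$, so
\[
\E\sum_t\mathrm{III}_t\le\E\sum_{0\le s<t\le\tau}\sqrt{k_sk_t}\,e^{-(t-s)/8}\le8\,\E\sum_{s=0}^\tau k_s\le16 .
\]
\end{itemize}
Moreover, $\widetilde H(w)=S(w)+W\log W$, and $\E[W\log W]\ge0$ by Jensen's inequality. Since $\log(M'n)\ge\Gamma-C$ and $\E\sum_{t\ge1}k_t\le1$, we obtain
\[
\E\widetilde H(w(\tau))\ge H(p)-\frac\tau2+\Gamma\,\E\sum_{t=1}^\tau k_t-C .
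\]

It remains to treat the final redistribution. Normalize by $W$ and let $\nu=k_*/W$. Emptying the heavy coordinates changes $S$ by at least $\nu\log(\zeta/2)$. Sharing the mass, with final distribution $q'$, changes it by at least $-\frac\nu M\sum_i(1+\log q_i')\ge\nu(\Lambda-1)$. Hence, $\widetilde H$ grows by at least $k_*(\Gamma-Cb)$. By \eqref{e:dump}, the expectation of this is at least $\Gamma\,\E k_*-C$. This proves \eqref{e:B}.
\end{proof}

\subsection{Proof of Corollary \ref{c:many}}
\begin{proof}
The expansion combines Theorems \ref{t:up} and \ref{t:low}. The upper bound on $V$ in Corollary \ref{c:exact} holds for all $M$. For the lower bound, passing to subsequences, we may assume that $M$ is fixed or tends to infinity. The first case is Theorem \ref{t:lower}.

In the second case $K_M\sim\log M$, and the classical block argument suffices. Take $\lfloor P\rfloor$ blocks of length $n=\lfloor T/\lfloor P\rfloor\rfloor$, with independent uniform signs as losses, and set any remaining losses to zero. If $S_n$ is a sum of $n$ such signs, $x\to\infty$ and $x=o(\sqrt n)$, then $\Prob(S_n\ge x\sqrt n)=e^{-(1+o(1))x^2/2}$ \cite[Theorem 3.7.1]{dz}. So, for each $\varepsilon>0$, the best expert of a block gains at least $(1-\varepsilon)\sqrt{2n\log M}$ with probability tending to one. The negative part of its gain has mean at most $\sqrt n$. The learner's expected loss is zero, and summing over the blocks gives the claim.
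\end{proof}

\section{Proofs of Section \ref{s:univ}}
\subsection{Proof of Theorem \ref{t:univ}}
\begin{proof}
We may assume $L_T>0$. Let $N=1+P_T$ and $\eta^*=\sqrt{2KN}/L_T$. The budgets defined by time $T$ at least double from one epoch to the next, and none exceeds $L_T^2$. Hence $\sum\sqrt B\le4L_T$.

The regret in any round is at most $2U_t$. The first round with $U_t>0$, and each round that ends an epoch, has $U_t\le\sqrt B$ for the next budget $B$. These rounds contribute at most $8L_T$ in total.

Consider the remaining rounds of one epoch. Let $Q\le B$ be their sum of $U_t^2$, and let $P'$ be the competitor's path length on them. Put
\[
r=\max\{\eta^*\sqrt{B/K},\,N^{1/4}\}\in[1,\sqrt{2N}],
\]
and let $j$ be the least index with $r_j\ge r$. If $j\ge1$, then $r_j/r_{j-1}\le e^{1/\sqrt j}$ and $\sqrt j\ge\max\{1,\frac14\log N\}$. So in all cases $r_j\le(1+\varepsilon)r$, where $\varepsilon=C/\log(1+N)$. The regret on these rounds has three parts.
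\begin{itemize}
\item The losses of the copies in round $t$ lie in an interval of length $2U_t$. By Hoeffding's lemma, exponential weighting loses at most $\sqrt B\log((j+1)(j+2))+Q/(2\sqrt B)\le CN^{1/4}\sqrt B$ against copy $j$.
\item By Cauchy--Schwarz, copy $j$ has regret at most $2\sqrt{r_jB}\le CN^{1/4}\sqrt B$ while it waits.
\item By Theorem \ref{t:alg}, its regret afterwards is at most
\[
\frac{K(1+P')}{\eta_j}+\frac{\eta_jQ}2\le\frac{KP'}{\eta^*}+(1+\varepsilon)\frac{\eta^*Q}2+CN^{1/4}\sqrt{KB}.
\]
\end{itemize}
Sum over the epochs, using $\sum P'\le N$, $\sum Q\le L_T^2$ and $K\ge2$. This gives
\[
R_T\le(1+\varepsilon)\sqrt{2KN}\,L_T+CN^{1/4}\sqrt K\,L_T ,
\]
and the claim follows since $N^{-1/4}\le C/\log(1+N)$.
\end{proof}

\end{document}
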